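\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ppi}{\mathbb{P}_{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}

\begin{document}

\title{ON-OFF Privacy with Advance Notice:\\ The Download--Window Trade-off for Markov Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user retrieves messages from $N$ sources and switches privacy ON and OFF. The requests form an irreducible aperiodic Markov chain, and the entire sequence of queries must be independent of the requests made while privacy is ON. If privacy can be turned ON without warning, the user may have to download a constant fraction of all messages at every OFF time, and knowing more than one future request does not help.

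We study a user who sees $\omega$ steps ahead in the requests and $\omega-1$ steps ahead in the privacy modes. Let $\log\Lambda_\omega$ be the maximal leakage from a request to the one made $\omega$ steps earlier, in the stationary chain. We prove that the optimal download during a long OFF period lies between $\Lambda_\omega$ and $O(\delta^{-1}\log N)\,\Lambda_{\lceil(1-\delta)\omega\rceil}$, for every such chain, every $\omega\geq1$ and every $\delta\in(0,1)$. Privacy is perfect and retrieval has zero error. The factor $\log N$ cannot be removed in general. For aperiodic simple or lazy random walks on connected graphs, the optimum is $\Lambda_\omega$ up to a factor $O(\log^3N)$ at every window. Similar bounds hold under any sequence of privacy modes, except during a mixing period after each ON time. For two sources with positive initial and transition probabilities, we find the exact optimum at all times.
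\end{abstract}

\section{Introduction}

Perfectly private retrieval from a single server requires downloading everything that the server stores \cite{Chor}. ON-OFF privacy, introduced by Naim, Ye and El Rouayheb \cite{Naim}, aims to confine this expense to the times when the user asks for privacy. The obstacle is correlation: a query sent while privacy is OFF carries information about requests made while it is ON.

These requests include the ones that have not been made yet. Ye, Naim and El Rouayheb \cite{ITW} protect them by letting the user know the requests in a window of size $\omega$. Their user has no knowledge of future privacy modes, so every future request is treated as private. They found the optimal rate for $N=2$ sources, and in \cite{TIFS} they gave bounds and a linear program for general $N$. The answer is the same for all $\omega\geq1$, and it can be very expensive. If the requests follow a random walk on a regular graph of bounded degree, the converse in \cite{TIFS} forces a download of $\Omega(N)$ messages at every time, even if privacy is never turned ON again. Turning privacy OFF then saves only a constant factor.

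The window in \cite{ITW} is motivated by a queue of requests, such as a playlist. A request in a queue can carry its privacy mode with it. Even a user with no foresight can create such a queue, by accepting a delay of $\omega$ steps. We therefore ask how much advance notice is needed to bring the download down to a given level.

We answer this question for all irreducible aperiodic chains, up to a logarithmic factor in the download and an arbitrarily small fixed fraction of the window. The answer is a maximal leakage \cite{Issa} that can be read off the $\omega$-th power of the transition matrix. For a lazy walk on a two-dimensional torus, the download during a long OFF period falls from $\Theta(N)$ to $1+N/\omega$, up to a factor $O(\log N)$. On a bounded-degree expander, a window of size $O(\log N)$ reduces it from $\Theta(N)$ to $O(\log^2N)$.

The converse follows the argument of \cite{TIFS,TIT}. Our main contribution is the scheme. Without notice, the earlier queries are independent of the current request, so each time can be solved separately \cite{ITW,TIFS}. With notice, the earlier queries are correlated with the requests in the window. They change the problem that the next query has to solve, and the changes accumulate. For the same reason, one-shot tools such as the strong functional representation lemma \cite{LiElGamal} cannot simply be repeated. We thin out the server's posterior on request paths by fair coin flips, and show that the accumulated distortion stays bounded.

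The elementary step, which either deletes a candidate or doubles its weight, is the Russian roulette of Monte Carlo simulation. Martingale analyses of repeated sampling appear in graph sparsification \cite{Kyng}, and martingale rounding under linear constraints appears in survey sampling \cite{Deville}. Among other work on privacy, \cite{Genotype,SST} erase symbols of a correlated sequence in order to hide fixed coordinates perfectly, and \cite{Age} uses delay to strengthen differential privacy for the current state of a chain. In our problem the protected coordinate moves with time, the leakage must be exactly zero, and the window may be far shorter than the mixing time.

\section{Problem Formulation}

A server stores $N\geq2$ sources indexed by $\cN$. At each time $t\geq0$, every source generates a new message. The messages have equal length and are uniform and independent. The user wants the current message of source $X_t$. The requests $\{X_t\}$ form a Markov chain with a known initial distribution and a known irreducible aperiodic transition matrix $M$, whose stationary distribution is $\pi$. We write $[t]=\{0,\ldots,t\}$ and $X_{\geq t}=(X_s:s\geq t)$.

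The privacy modes $F_t\in\{\ON,\OFF\}$ form an arbitrary fixed sequence $F$ with $F_0=\ON$. They need not be hidden from the server. For a window of size $\omega\geq1$, the query at time $t$ is
\begin{equation}\label{eq:causal}
Q_t=\phi_t\left(X_{[t+\omega]},F_{[t+\omega-1]},S\right),
\end{equation}
where $S$ is the user's local randomness. As in \cite{Naim,ITW}, we take $Q_t$ to be the subset of $\cN$ whose messages are downloaded. This loses nothing, since a general query can be replaced by the set of messages that are decodable from its answer.

A \emph{scheme} is a family $\{\phi_t\}$ that meets two constraints for every mode sequence $F$.
\begin{enumerate}
\item Decodability: $X_t\in Q_t$ with probability one, for all $t$.
\item Privacy: $(Q_t:t\geq0)$ is independent of $(X_i:F_i=\ON)$.
\end{enumerate}
The download cost at time $t$ is $\ell_t=\E|Q_t|$ messages, and the rate is $R_t=1/\ell_t$.

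For $\omega=1$ this is the model of \cite{ITW}. Indeed, all modes after time $t$ may be ON, so privacy holds exactly when each $Q_{[t]}$ is independent of the past ON requests together with all future requests. For $\omega\geq2$, the only change from \cite{ITW} is that the modes $F_{t+1},\ldots,F_{t+\omega-1}$ are available in \eqref{eq:causal}.

\begin{definition}
The \emph{standby cost} $D(\omega)$ is the infimum, over all schemes with window $\omega$, of $\limsup_{t\to\infty}\ell_t$ under the mode sequence $(\ON,\OFF,\OFF,\ldots)$.
\end{definition}

Thus $D(\omega)$ is the price of staying ready to turn privacy ON.

\section{Main Results}

Let $\tau(t)$ be the last ON time that is at most $t$, and let $\sigma(t)\leq\infty$ be the first ON time that is at least $t$. Put $k_t=\min\{\omega,\sigma(t)-t\}$. Define
\begin{equation}\label{eq:Lambda}
r_k(x,y)=\frac{M^k(x,y)}{\pi(y)},\qquad h_k(x)=\max_y r_k(x,y),\qquad \Lambda_k=\sum_x\pi(x)h_k(x).
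\end{equation}
For the stationary chain, $\Lambda_k=\sum_x\max_y\Pr(X_0=x\mid X_k=y)$, so $\log\Lambda_k$ is the maximal leakage from $X_k$ to $X_0$. Since $r_{k+1}(x,y)$ is an average of values of $r_k(x,\cdot)$, we have $N=\Lambda_0\geq\Lambda_1\geq\cdots\geq1$.

We also need a mixing time. The numbers $\eta_m=\max_{x,y}|r_m(x,y)-1|$ are nonincreasing and tend to zero geometrically. Let $T$ be the least positive integer with
\begin{equation}\label{eq:T}
\sum_{m\geq T}2\eta_m\leq\frac1N.
\end{equation}
Finally, let $\theta=1+\ln N$, and for an integer $n\geq1$ let
\[
\omega_n=\omega-\lceil\omega/n\rceil+1.
\]
Note that $(1-1/n)\omega<\omega_n\leq\omega$, and that $\omega_n=\omega$ when $n\geq\omega$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every irreducible aperiodic $M$ and all integers $\omega,n\geq1$. There is a scheme that, for every mode sequence and every $t\geq\tau(t)+T$, has
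\begin{equation}\label{eq:upper}
\ell_t\leq
\begin{cases}
C\theta\, n\Lambda_{\omega_n}, & k_t=\omega,\\
C\theta\max\{n\Lambda_{\omega_n},\ \theta\Lambda_{k_t}\}, & k_t<\omega.
\end{cases}
\end{equation}
Conversely, every scheme has $\ell_t\geq(1-1/N)\Lambda_{k_t}$ for every mode sequence and every $t\geq T$. The standby cost satisfies
\begin{equation}\label{eq:standby}
\Lambda_\omega\leq D(\omega)\leq C\,n\,(1+\ln N)\,\Lambda_{\omega_n}.
\end{equation}
\end{theorem}

The choice $n=\lceil1/\delta\rceil$ gives the bound in the abstract. The next result removes the difference between $\omega_n$ and $\omega$. Let $\pi_{\min}=\min_x\pi(x)$.

\begin{corollary}\label{cor}
In each of the following cases, $\Lambda_\omega\leq D(\omega)\leq K\Lambda_\omega$, and one scheme has $\ell_t\leq K\Lambda_{k_t}$ for every mode sequence and every $t\geq\tau(t)+T$. The implied constants are absolute.
\begin{enumerate}
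\item $M$ is reversible, $\omega$ is arbitrary, and $K=O(\log N\,\log^2(1/\pi_{\min}))$.
\item $M$ is any irreducible aperiodic matrix, $\delta\in(0,1]$, $K=O(\delta^{-1}\log^2N)$, and $\omega$ lies outside a set $\mathcal{E}=\mathcal{E}(M,\delta)$ with $\sum_{\omega\in\mathcal{E}}1/\omega\leq\delta$.
\end{enumerate}
\end{corollary}

For a simple or lazy random walk on a connected graph, $\pi_{\min}\geq N^{-2}$, so the first case gives $K=O(\log^3N)$.

\begin{example}
For the lazy walk on a square two-dimensional torus with $N$ points, $\Lambda_\omega=NM^\omega(x,x)=\Theta(1+N/\omega)$. Without notice, the standby cost is at least $\Lambda_1=N/2$, however many future requests are known. With notice, \eqref{eq:standby} with $n=2$ gives $D(\omega)=O((1+N/\omega)\log N)$.

Next take the walk on a $d$-regular graph whose nontrivial eigenvalues have modulus at most a fixed $\lambda<1$. Then $\Lambda_1=N/d$, while $\Lambda_\omega\leq1+N\lambda^\omega$. With $n=\omega=\lceil\ln N/\ln(1/\lambda)\rceil$ we get $D(\omega)=O(\log^2N)$.
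\end{example}

\begin{remark}
The factor $\log N$ is needed already for $\omega=1$, by the usual integrality gap example for set cover \cite{Vazirani}. Let $\cN=\mathbb{F}_2^m\setminus\{0\}$ with $m\geq2$, and let $M(x,y)=2^{1-m}\one\{\langle x,y\rangle=1\}$. Then $M$ is symmetric, $M^2$ is positive, and $\Lambda_1<2$. Since $Q_t$ is independent of $X_{t+1}$, for $t\geq1$ it must contain, for each $y\neq0$, some $x$ with $\langle x,y\rangle=1$. So $Q_t$ spans $\mathbb{F}_2^m$, and $D(1)\geq\log_2(N+1)$.
\end{remark}

\begin{remark}
The bounds give an exact exponent. Let $D_m(\omega)$ be the standby cost when a request consists of $m$ independent copies of a fixed chain. The quantity \eqref{eq:Lambda} is multiplicative, so \eqref{eq:standby} with $n=\omega$ gives $\frac1m\log D_m(\omega)\to\log\Lambda_\omega$.
\end{remark}

\begin{remark}
Suppose that $X_0$ has full support. Then every scheme downloads $N$ messages at an ON time, and ours downloads at most $NT$ in the $T$ slots starting there. So under Corollary~\ref{cor} our total download is within a factor $\max\{T,2K\}$ of the optimum, for every mode sequence and every horizon. For the expanders above, $T=O(\log N)$ and this factor is $O(\log^3N)$.
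\end{remark}

Theorem~\ref{thm:main} gives no upper bound in the first $T$ slots from an ON time. The natural candidate for the cost there is
\begin{equation}\label{eq:Gamma}
\Gamma_t=\sum_x\max_u\Pr(X_t=x\mid U_t=u),\qquad U_t=\left(X_{\tau(t)},X_{t+k_t}\right),
\end{equation}
with the maximum taken over values of positive probability. It is exact for two sources, and it can be far from the truth for many sources.

\begin{theorem}\label{thm:two}
Every scheme has $\ell_t\geq\Gamma_t$ for every mode sequence and every $t$.
\begin{enumerate}
\item If $N=2$ and all initial and transition probabilities are positive, then for each $\omega$ one scheme has $\ell_t=\Gamma_t$ for every mode sequence and every $t$. In particular, $D(\omega)=1+|\det M|^\omega$.
\item For infinitely many $N$, there are an irreducible aperiodic $M$ and a nonstationary initial distribution with the following property. If $\omega\geq2$ and $F$ begins with $(\ON,\OFF,\OFF,\ON)$, then $\Gamma_1+\Gamma_2=O(\log N)$, but every scheme has $\ell_1+\ell_2=\Omega(\sqrt N)$.
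\end{enumerate}
\end{theorem}

For $\omega=1$, the first part gives the rate formula of \cite{ITW}.

\section{Proof of Theorem~\ref{thm:main}: Achievability}

\subsection{ON-OFF Privacy Scheme}

\subsubsection{Thinning}
We begin with a procedure for a pair of finite random variables $(Z,U)$ known to the user, where every value of $U$ has positive probability. It has a parameter $c\geq16\theta$ and maintains an array, initially $p_u(z)=\Pr(Z=z\mid U=u)$.

While some $z$ has $0<\max_up_u(z)<1/c$, perform the following round. Select the first such $z$ in a fixed order, and for $\varepsilon\in\{-1,+1\}$ put
\begin{equation}\label{eq:rho}
\rho_\varepsilon(z',u)=
\begin{cases}
1+\varepsilon, & z'=z,\\[2pt]
1-\varepsilon\,\dfrac{p_u(z)}{1-p_u(z)}, & z'\neq z.
\end{cases}
\end{equation}
Draw the sign $\varepsilon$ with probability $\rho_\varepsilon(Z,U)/2$. Then replace every entry $p_u(z')$ by $p_u(z')\rho_\varepsilon(z',u)$.

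The numbers \eqref{eq:rho} are nonnegative and satisfy
\begin{equation}\label{eq:two-sums}
\rho_{+1}(z',u)+\rho_{-1}(z',u)=2,\qquad \sum_{z'}p_u(z')\rho_\varepsilon(z',u)=1.
\end{equation}
By induction and Bayes' rule, each sign is uniform given $U$ and the earlier signs, and $p_u$ remains the law of $Z$ given $U=u$ and the signs so far. Each sign $-1$ permanently deletes a value of $z$, so the procedure stops with probability one. The final array and the set of survivors $\cZ=\{z:\max_up_u(z)>0\}$ are functions of the signs. We have $Z\in\cZ$ with probability one, and the stopping rule gives
\begin{equation}\label{eq:survivors}
|\cZ|\leq c\sum_z\max_up_u(z).
\end{equation}

For a pair $(z^*,u^*)$, write the product of $\rho_\varepsilon(z^*,u^*)$ over all rounds as
\begin{equation}\label{eq:factor}
\Xi(z^*)\,G(z^*,u^*).
\end{equation}
Here $\Xi$ collects the rounds that select $z^*$, and $G$ collects the other rounds. Both depend on the signs. The factor $\Xi$ can be very large, but it does not involve $u^*$. The factor $G$ involves $u^*$, but it is rarely large.

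\begin{proposition}\label{prop}
If $c\geq16\theta$ and $\Pr(Z=z^*,U=u^*)>0$, then
\[
\E\left[G(z^*,u^*)^{\theta-1}\,\middle|\,Z=z^*,U=u^*\right]\leq\exp(4\theta^2/c).
\]
\end{proposition}

The bound does not depend on the number of rounds or on the alphabet of $Z$. We prove it in Section~\ref{sec:prop}.

\subsubsection{Blocks}
Fix an ON time $\tau$, and let $\sigma\leq\infty$ be the next ON time. The scheme treats each such interval separately, with fresh randomness. It queries $\cN$ at the times $\tau\leq t<\min\{\tau+T,\sigma\}$.

The remaining times before $\sigma$ are divided into consecutive blocks $I_i=\{s_i,\ldots,e_i\}$, with $s_1=\tau+T$. Block $i$ has a \emph{guard time} $g_i$ and a parameter $c_i$.
\begin{itemize}
\item If $\sigma-s_i\geq\omega$, the block is \emph{regular}. It has length $\lceil\omega/n\rceil$, and we set $g_i=s_i+\omega$ and $c_i=32\theta n$. Thus $g_i-e_i=\omega_n$.
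\item If $\sigma-s_i<\omega$, the block is \emph{closing}. Its end $e_i$ is the largest $e<\sigma$ with $\Lambda_{\sigma-e}\leq2\Lambda_{\sigma-s_i}$, and we set $g_i=\sigma$ and $c_i=48\theta^2$.
\end{itemize}
These choices use only $F_{[s_i+\omega-1]}$. The guard times are nondecreasing, and $e_i<g_i\leq\min\{s_i+\omega,\sigma\}$.

\subsubsection{Queries}
The arrays are computed under the law $\Ppi$ in which $X_{\geq s_1}$ is stationary and all stages below are performed. We write $\E_\pi$ for its expectation.

Stage $i$ takes place at time $s_i$. The user applies thinning with parameter $c_i$ to the path $Z_i=(X_t:t\in I_i)$ and the guard request $X_{g_i}$, starting from
\[
p_y(z)=\Ppi\left(Z_i=z\mid X_{g_i}=y,\ B_{i-1}\right).
\]
Here $B_j$ is the string of all signs drawn in stages $1,\ldots,j$. If $\cZ_i$ is the set of surviving paths, the queries in the block are
\[
Q_t=\{z_t:z\in\cZ_i\},\qquad t\in I_i.
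\]

For a possible value $b$ of $B_i$ and a request path $x$, let $\Phi_b(x)$ be the product of the factors \eqref{eq:factor} from stages $1,\ldots,i$, evaluated along $x$. It depends only on the coordinates of $x$ up to time $g_i$. Given the path $x$, the string $b$ is drawn with probability $2^{-|b|}\Phi_b(x)$. We claim that
\begin{equation}\label{eq:invariant}
\E_\pi\left[\Phi_b(X)\mid X_{\geq g_i}\right]=1.
\end{equation}
Indeed, by induction and $g_{i-1}\leq g_i$, the signs in $B_{i-1}$ are fair given $X_{g_i}$. In particular, the starting array is defined for every $y$. The signs of stage $i$ are fair given $X_{g_i}$ and the earlier signs. This proves \eqref{eq:invariant} with conditioning on $X_{g_i}$, and the Markov property extends it to $X_{\geq g_i}$.

\subsubsection{Protecting the last ON request}
So far the construction ignores $X_\tau$. We add one test before each stage. Put $g_0=s_1$. Let $\gamma_i=1-2\eta_{g_{i-1}-\tau}$ if $g_i>g_{i-1}$, and let $\gamma_i=1$ otherwise. Test $i$ is passed with probability
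\begin{equation}\label{eq:test}
\gamma_i\,\frac{r_{g_i-\tau}(X_\tau,X_{g_i})}{r_{g_{i-1}-\tau}(X_\tau,X_{g_{i-1}})}.
\end{equation}
This equals one if $g_i=g_{i-1}$. Otherwise it is positive and at most $(1-2\eta)(1+\eta)/(1-\eta)\leq1$, where $\eta=\eta_{g_{i-1}-\tau}\leq1/4$. If a test fails, the user abandons the remaining stages and queries $\cN$ until time $\sigma$.

This completes the scheme. Test $i$ and stage $i$ use requests only up to time $g_i\leq s_i+\omega$, so \eqref{eq:causal} holds. Given $X_\tau$, the law of $X_{\geq s_1}$ has a density with respect to $\Ppi$. Hence the true path survives each stage with probability one, and decodability holds.

\subsection{Rate}

We first account for the tests. Let $A_i$ be the event that tests $1,\ldots,i$ are passed, and let $\bar\gamma_i=\gamma_1\cdots\gamma_i$. Given $X_\tau=a$, the density of $X_{\geq s_1}$ with respect to $\Ppi$ is $r_{g_0-\tau}(a,x_{g_0})$. The ratios in \eqref{eq:test} telescope, so for $j\in\{i-1,i\}$,
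\[
\Pr\left(X_{\geq s_1}\in dx,\ A_i,\ B_j=b\mid X_\tau=a\right)
=\bar\gamma_i\,2^{-|b|}\,\Phi_b(x)\,r_{g_i-\tau}(a,x_{g_i})\,\Ppi(dx).
\]
The density of $X_{\geq g_i}$ given $X_\tau=a$ is $r_{g_i-\tau}(a,x_{g_i})$. Therefore \eqref{eq:invariant} gives
\begin{equation}\label{eq:record}
\Pr\left(A_i,\ B_j=b\mid X_\tau,X_{\geq g_i}\right)=\bar\gamma_i\,2^{-|b|},\qquad j\in\{i-1,i\}.
\end{equation}
So, given $A_i$, the string $B_i$ has the same law as under $\Ppi$. Also $1-\bar\gamma_i\leq1/N$ by \eqref{eq:T}. It follows that
\begin{equation}\label{eq:cost}
\ell_t\leq1+\E_\pi|\cZ_i|,\qquad t\in I_i.
\end{equation}

Now fix $i$, and put $k=g_i-e_i$. The stages that look beyond the end of block $i$ are those in
\[
J=\{j\leq i:g_j>e_i\}.
\]
A regular block with index in $J$ lies in $\{e_i-\omega+1,\ldots,e_i\}$, so there are at most $n$ such blocks. From one closing block to the next, $\Lambda_{\sigma-s_j}$ more than doubles, so there are at most $1+\log_2N\leq\frac32\theta$ closing blocks. Thus
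\begin{equation}\label{eq:budget}
\sum_{j\in J}\frac1{c_j}\leq\frac1{32\theta}+\frac1{32\theta}=\frac1{16\theta}.
\end{equation}

For a value $b$ of $B_i$, write $\Phi_b=H_bG_b$, where $G_b$ is the product of the $G$-factors of the stages in $J$. The remaining factor $H_b$ consists of all $\Xi$-factors and of the $G$-factors with $g_j\leq e_i$. Hence \emph{$H_b(x)$ depends only on the coordinates of $x$ up to time $e_i$}. For fixed $x$, each round contributes to $H_b(x)$ either the factor $1$ or a factor whose average over the two signs is $1$, by \eqref{eq:two-sums}. Under fair signs the partial products form a nonnegative martingale, and so
\begin{equation}\label{eq:H}
\sum_b2^{-|b|}H_b(x)\leq1.
\end{equation}

To control $G_b$, condition on the request path and apply Proposition~\ref{prop} successively to the stages in $J$. By \eqref{eq:budget}, $\E_\pi[G_{B_i}(X)^{\theta-1}\mid X]\leq e^{\theta/4}$. Since $\theta-1=\ln N$ and $N\geq2$, Markov's inequality gives
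\begin{equation}\label{eq:tail}
\Ppi\left(G_{B_i}(X)>e^2\mid X\right)\leq e^{1/4}N^{-7/4}\leq\frac1N.
\end{equation}

By \eqref{eq:invariant} and Bayes' rule, the final array of stage $i$ is
\[
p^b_y(z)=\E_\pi\left[\one\{Z_i=z\}\Phi_b\mid X_{g_i}=y\right].
\]
If $f$ depends only on the requests up to time $e_i$, then $\E_\pi[f\mid X_{g_i}=y]=\E_\pi[f\,r_k(X_{e_i},y)]$. We split according to whether $G_b\leq e^2$, and apply this identity to $f=\one\{Z_i=z\}H_b$. The result is
\begin{align*}
\max_yp^b_y(z)\leq{}& e^2\,\E_\pi\left[\one\{Z_i=z\}H_b\,h_k(X_{e_i})\right]\\
&+\sum_y\E_\pi\left[\one\{Z_i=z\}\Phi_b\one\{G_b>e^2\}\mid X_{g_i}=y\right].
\end{align*}
Sum over $z$, and average over $b$ with its probabilities $2^{-|b|}$. By \eqref{eq:H}, the first term contributes at most $e^2\Lambda_k$. The second contributes $\sum_y\Ppi(G_{B_i}(X)>e^2\mid X_{g_i}=y)$, which is at most $1$ by \eqref{eq:tail}. With \eqref{eq:survivors} and \eqref{eq:cost}, we obtain
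\[
\ell_t\leq1+c_i\left(e^2\Lambda_k+1\right)\leq9c_i\Lambda_{g_i-e_i},\qquad t\in I_i.
\]

In a regular block this is $288\,\theta n\Lambda_{\omega_n}$. In a closing block we have $k_t=\sigma-t<\omega$ and $\Lambda_{\sigma-e_i}\leq2\Lambda_{\sigma-s_i}\leq2\Lambda_{k_t}$, so the bound is at most $864\,\theta^2\Lambda_{k_t}$. This proves \eqref{eq:upper}, and hence the upper bound in \eqref{eq:standby}, with $C=864$.

\subsection{Privacy}\label{sec:privacy}

Call the test outcomes and signs of an interval its \emph{record}. For a fixed mode sequence, the queries are functions of the records.

By \eqref{eq:record}, the probability of passing the first $i$ tests and drawing $B_i=b$ does not depend on $(X_\tau,X_{\geq g_i})$. Nor does the probability of drawing $B_{i-1}=b$ and then failing test $i$, which is $(\bar\gamma_{i-1}-\bar\gamma_i)2^{-|b|}$. Since the guard times are nondecreasing, the record up to stage $i$ is independent of $(X_\tau,X_{\geq g_i})$. As $g_i\leq\sigma$, the whole record is independent of $(X_\tau,X_\sigma)$ if $\sigma<\infty$, and of $X_\tau$ if $\sigma=\infty$.

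The record is generated from the requests at times $\tau$ through $\sigma$ and fresh randomness. Condition on all ON requests. By the Markov property, the records of different intervals are then independent, and the law of each can depend only on the requests at the endpoints of its interval. We have just shown that it does not depend on them. Hence the family of all records is independent of the family of all ON requests.

\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

Condition on $(Z,U)=(z^*,u^*)$. Define
\[
\psi(v)=
\begin{cases}
4v/c-v^2, & 0\leq v\leq2/c,\\
4/c^2, & v>2/c,
\end{cases}
\qquad
V=\sum_{z'\neq z^*}\psi\left(p_{u^*}(z')\right).
\]
The function $\psi$ is concave, with $\psi(0)=0$ and $0\leq\psi'\leq4/c$. So $0\leq V\leq4/c$ throughout the procedure. Let $G$ denote the product accumulated so far. We show that $Y=G^{\theta-1}e^{\theta^2V}$ is a supermartingale.

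If a round selects $z^*$, its sign is $+1$. Then $G$ is unchanged and no entry in $V$ increases, so $Y$ does not increase.

Suppose that a round selects $z\neq z^*$. Put $p=p_{u^*}(z)<1/c$ and $d=p/(1-p)$. The sign $\varepsilon$ has probability $(1-\varepsilon d)/2$, and it multiplies $G$ by $1-\varepsilon d$. Since $2p\leq2/c$,
\[
\psi((1+\varepsilon)p)-\psi(p)=\varepsilon p\,\psi'(p)-p^2.
\]
Bounding the other terms of $V$ by their tangents, we find that $V$ changes by at most $\varepsilon\kappa-p^2$, where
\[
\kappa=p\,\psi'(p)-d\sum_{z'\neq z,z^*}p_{u^*}(z')\,\psi'\left(p_{u^*}(z')\right).
\]
Both terms of this difference lie in $[0,4p/c]$, so $|\kappa|\leq4p/c$. The expected factor by which $Y$ changes is therefore at most
\[
\frac12\sum_{\varepsilon=\pm1}(1-\varepsilon d)^{\theta}\,e^{\theta^2(\varepsilon\kappa-p^2)}
\leq e^{-\theta^2p^2}\cosh\left(\theta^2\kappa-\theta d\right).
\]
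As $c\geq16\theta\geq16$,
\[
\left|\theta^2\kappa-\theta d\right|\leq\theta p\left(\frac14+\frac{16}{15}\right)\leq\sqrt2\,\theta p.
\]
The inequality $\cosh v\leq e^{v^2/2}$ now shows that the expected factor is at most one.

Initially $Y\leq e^{4\theta^2/c}$, and always $G^{\theta-1}\leq Y$. Fatou's lemma at the end of the procedure completes the proof.

\section{Proof of Theorem~\ref{thm:main}: Converse}\label{sec:converse}

Fix a scheme, a mode sequence and a time $t$. By \eqref{eq:causal}, setting $F_{t+\omega}=\ON$ does not change $Q_t$. After this change, both $\tau(t)$ and $t+k_t$ are ON times. So $Q_t$ is independent of the pair $U_t$ in \eqref{eq:Gamma}. As in \cite{TIFS,TIT}, decodability gives
\[
\Pr(x\in Q_t)=\Pr(x\in Q_t\mid U_t=u)\geq\Pr(X_t=x\mid U_t=u).
\]
Maximizing over $u$ and summing over $x$ yields $\ell_t\geq\Gamma_t$.

The same argument applies with $X_{t+k_t}$ in place of $U_t$. For $s\geq t\geq T$, the ratio $\Pr(X_s=x)/\pi(x)$ lies in $[1-\eta_t,1+\eta_t]$. Hence
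\[
\ell_t\geq\sum_x\max_y\frac{\Pr(X_t=x)\,M^{k_t}(x,y)}{\Pr(X_{t+k_t}=y)}
\geq\frac{1-\eta_t}{1+\eta_t}\,\Lambda_{k_t}\geq(1-2\eta_t)\Lambda_{k_t}.
\]
By \eqref{eq:T}, this is at least $(1-1/N)\Lambda_{k_t}$. Letting $t\to\infty$ gives $D(\omega)\geq\Lambda_\omega$, which completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
If $M$ is invertible, the same lower bound holds even for a user who knows the whole mode sequence in advance, provided some ON time $\sigma\geq t+\omega$ is still to come. To see this, fix $q$ and let
\[
v(y)=\Pr(Q_t=q,X_{t+\omega}=y)-\Pr(Q_t=q)\Pr(X_{t+\omega}=y).
\]
Privacy of $X_\sigma$ gives $vM^{\sigma-t-\omega}=0$, so $v=0$ and $Q_t$ is independent of $X_{t+\omega}$. One private request in the distant future thus costs at least $(1-1/N)\Lambda_\omega$ at every earlier time $t\geq T$.
\end{remark}

\section{Proof of Corollary~\ref{cor}}

Since $\Lambda_\omega\leq\Lambda_{k_t}$, it suffices by Theorem~\ref{thm:main} to find a suitable $n$ with $\Lambda_{\omega_n}=O(\Lambda_\omega)$.

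\subsection{Reversible Chains}

Let $m=\lceil\log_2(1/\pi_{\min})\rceil$ and $n=24m^2$. We show that $\Lambda_{\omega_n}\leq5\Lambda_\omega$. We may assume $\omega>n$, since otherwise $\omega_n=\omega$.

For each $x$, choose $y(x)$ maximizing $r_{\omega_n}(x,\cdot)$. Let $\lambda_l$ be the eigenvalues of $M$, with real eigenfunctions $\varphi_l$ orthonormal in $L^2(\pi)$. Then $r_j(x,y)=\sum_l\lambda_l^j\varphi_l(x)\varphi_l(y)$ and $\sum_l\varphi_l(x)^2=1/\pi(x)$. By the Cauchy--Schwarz inequality, there are real numbers $w_l$ with $\sum_l|w_l|\leq1/\pi_{\min}$ such that
\[
\sum_x\pi(x)\,r_j(x,y(x))=f(j),\qquad f(\zeta)=\sum_{l:\lambda_l\neq0}w_l|\lambda_l|^{\zeta},
\]
for all integers $j\geq1$ with the parity of $\omega_n$. So $f(\omega_n)=\Lambda_{\omega_n}$, and $0\leq f\leq\Lambda_\omega$ on the set $\mathcal{J}$ of integers of that parity in $[\omega,3\omega/2]$.

The function $f$ is analytic and bounded by $1/\pi_{\min}$ on the disc $|\zeta-\omega|<\omega$. Let $P$ be its Taylor polynomial of degree $m$ at $\omega$. Cauchy's estimates give $|f-P|\leq2^{-m}/\pi_{\min}\leq1$ for $|\zeta-\omega|\leq\omega/2$. In particular this holds on the interval $\mathcal{I}=[\omega_n,3\omega/2]$, and $|P|\leq2\Lambda_\omega$ on $\mathcal{J}$.

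The Markov brothers' inequality \cite{BE} states that a real polynomial of degree at most $m$ satisfies $\max_{\mathcal{I}}|P'|\leq(2m^2/|\mathcal{I}|)\max_{\mathcal{I}}|P|$ on an interval of length $|\mathcal{I}|$. Here $|\mathcal{I}|\geq\omega/2$, and every point of $\mathcal{I}$ is within $\omega/n+2\leq3\omega/n$ of $\mathcal{J}$. Therefore
\[
\max_{\mathcal{I}}|P|\leq2\Lambda_\omega+\frac{12m^2}{n}\max_{\mathcal{I}}|P|=2\Lambda_\omega+\frac12\max_{\mathcal{I}}|P|.
\]
Thus $\Lambda_{\omega_n}\leq4\Lambda_\omega+1\leq5\Lambda_\omega$.

\subsection{General Chains}

Let $n=1+\lceil(\ln N)/\delta\rceil$ and $\mathcal{E}=\{\omega:\Lambda_{\omega_n}>e\Lambda_\omega\}$. The numbers $a_j=\ln(\Lambda_{j-1}/\Lambda_j)$ are nonnegative, and their sum is at most $\ln N$. If $\omega_n<j\leq\omega$, then $j\geq2$ and $j\leq\omega<(j-1)n/(n-1)$. For a fixed $j$, the sum of $1/\omega$ over this range is at most $\ln\frac{n}{n-1}\leq\frac1{n-1}$. Hence
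\[
\sum_{\omega\in\mathcal{E}}\frac1\omega\leq\sum_{\omega\geq1}\frac1\omega\sum_{\omega_n<j\leq\omega}a_j\leq\frac{\ln N}{n-1}\leq\delta.
\]

\section{Proof of Theorem~\ref{thm:two}}

The inequality $\ell_t\geq\Gamma_t$ was proved in Section~\ref{sec:converse}.

\subsection{Two Sources}

We use a monotone coupling as in \cite{ProppWilson}, with the driving randomness reconstructed from the actual path as in \cite{Fill}. At ON times the user downloads both messages, and $\Gamma_t=2$.

Consider consecutive ON times $\tau<\sigma\leq\infty$, and call the states $0$ and $1$. If $\det M<0$, exchange their names at the times $s$ with $s-\tau$ odd. Every one-step transition matrix then has a nonnegative determinant, and so does every product of them. For $\tau<s<\sigma$, let
\[
q_s(a,y)=\Pr(X_s=1\mid X_\tau=a,\ X_{s+1}=y).
\]
Its odds are
\[
\frac{\Pr(X_s=1\mid X_\tau=a)}{\Pr(X_s=0\mid X_\tau=a)}\cdot\frac{\Pr(X_{s+1}=y\mid X_s=1)}{\Pr(X_{s+1}=y\mid X_s=0)},
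\]
so $q_s$ is nondecreasing in both arguments.

The user draws $V_s$ uniformly from $[0,q_s(X_\tau,X_{s+1})]$ if $X_s=1$, and uniformly from the rest of $[0,1]$ otherwise. Then
\begin{equation}\label{eq:recursion}
X_s=\one\{V_s\leq q_s(X_\tau,X_{s+1})\}.
\end{equation}
By the Markov property, $V_s$ is uniform given $X_\tau$, $X_{\geq s+1}$ and all later $V_{s'}$ of the interval. So for every finite $g$ with $\tau<g\leq\sigma$, the variables $V_{\tau+1},\ldots,V_{g-1}$ are independent, uniform, and independent of $(X_\tau,X_{\geq g})$.

At an OFF time $t$, run \eqref{eq:recursion} backwards from time $t+k_t$, with $(a,y)$ in place of $(X_\tau,X_{t+k_t})$. Call the value obtained at time $t$ by the name $x_t(a,y)$. It is nondecreasing in $a$ and $y$, and it has the law of $X_t$ given $U_t=(a,y)$. The user sends
\[
Q_t=\{x_t(0,0),\,x_t(1,1)\}.
\]
This uses requests only up to time $t+k_t$. By monotonicity, $Q_t$ contains $X_t=x_t(U_t)$, and $\Pr(x\in Q_t)=\max_u\Pr(X_t=x\mid U_t=u)$ for both values of $x$. So $\ell_t=\Gamma_t$. Privacy follows as in Section~\ref{sec:privacy}, with the variables $V_s$ as the record.

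Under $(\ON,\OFF,\OFF,\ldots)$ we have $\Gamma_t\to\Lambda_\omega$. A two-state chain is reversible, so $\Lambda_\omega=\sum_x\max_yM^\omega(y,x)=1+|\det M|^\omega$.

\subsection{Many Sources}

Let $m=2^\nu$ with $\nu\geq1$, and give each $a\in\{1,\ldots,m\}$ a distinct binary label $(a_1,\ldots,a_\nu)$. Let $E=\{1,\ldots,\nu\}\times\{0,1\}$. The state space is the disjoint union of four layers,
\[
\{1,\ldots,m\},\qquad \{1,\ldots,m\}\cup E,\qquad \{1,\ldots,2m\}\cup E,\qquad \{1,\ldots,m\},
\]
so $N=5m+4\nu$. For a parameter $W>1$, assign weights to the paths through the four layers as follows.
\begin{itemize}
\item A path of integers $(a,x,y,b)$ has weight $W^{-2ax}\,W^{-(y-x)^2}\,W^{2by-b^2}$.
\item A path $(a,(j,\beta),(j,\beta),b)$ has weight $\one\{a_j=\beta\}\,W^{5m^2}\,\one\{b_j\neq\beta\}$.
\item All other paths have weight zero.
\end{itemize}
Let $(X_0,X_1,X_2,X_3)$ have probabilities proportional to these weights. The weights are products over edges and the layers are disjoint, so this is the start of a homogeneous Markov chain. From the last layer, let the chain jump to a uniformly random state. It is then irreducible and aperiodic.

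Condition on $(X_0,X_3)=(a,b)$ and let $W\to\infty$. If $a=b$, no path uses $E$, and an integer path has weight $W^{-(y-x-a)^2}$. The law of $(X_1,X_2)$ then tends to the uniform law on $\{(x,x+a):1\leq x\leq m\}$. If $a\neq b$, some path through $E$ has weight $W^{5m^2}$, while integer paths have weight at most $W^{4m^2}$. The law then concentrates on $E\times E$.

For $\omega\geq2$ and the given modes, $U_1=U_2=(X_0,X_3)$. We can therefore fix $W$ so large that $\Gamma_1,\Gamma_2\leq2\nu+3$ and, for every $a$,
\[
\Pr\left(X_1,X_2\text{ are integers and }X_2-X_1=a\mid X_0=a,X_3=a\right)\geq1-\frac1{2m}.
\]
In any scheme, $(Q_1,Q_2)$ is independent of $(X_0,X_3)$. So each $a$ is the difference of an integer in $Q_2$ and an integer in $Q_1$ with probability at least $1-1/(2m)$. With probability at least $1/2$ this holds for all $m$ values of $a$. In that case $|Q_1||Q_2|\geq m$, and so $|Q_1|+|Q_2|\geq2\sqrt m$. Hence $\ell_1+\ell_2\geq\sqrt m=\Omega(\sqrt N)$.

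\section{Conclusion and Discussion}

When queued requests carry their privacy modes, the size of the window governs the cost of ON-OFF privacy. For every irreducible aperiodic chain, the standby cost is given by $\Lambda_\omega$, up to a logarithmic factor and an arbitrarily small fixed fraction of the window. For reversible chains the loss in the window can be traded for a factor $O(\log^2(1/\pi_{\min}))$.

Three questions remain. We do not know whether $D(\omega)\leq\Lambda_\omega(\log N)^{O(1)}$ holds for every chain at every window, since Corollary~\ref{cor} leaves a small exceptional set of windows. For $N>2$ we have not determined the cost in the first $T$ slots from an ON time, where Theorem~\ref{thm:two} shows that the per-time bound \eqref{eq:Gamma} can fail by a polynomial factor. Finally, our scheme is explicit, but a direct computation of its posteriors can take time exponential in $\omega$. We do not know whether its guarantee can be met in time polynomial in both $N$ and $\omega$.

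\end{document}
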